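\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LFM}{\mathcal{L}_{\mathrm{FM}}}
\newcommand{\Lres}{\mathcal{L}_{\mathrm{res}}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Exc}{\mathcal{E}_\lambda}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Rates for Hamilton--Jacobi Penalized Flow Matching\\ without an Optimal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent optimal transport flow matching (COFM), due to Song, Wang and Sun, trains a time-dependent convex potential with a flow matching loss and a squared Hamilton--Jacobi (HJ) residual. Its guarantees identify the Brenier map when the HJ equation holds exactly, or when the training pairs are already optimally coupled. Default training, with a finite penalty and random pairs, meets neither condition. In this paper we analyze that regime. For a source comparable to a log-concave density and a target with finite moments, we bound the dual gap and the error of the one-step map by the excess training loss plus an explicit function of the penalty weight $\lambda$. For the time weight $(1-t)^2$ this function is $\lambda^{-1/2}$ in dimension one, $\lambda^{-1/2}\log\lambda$ in dimension two, and $\lambda^{-3/(d+4)}$ in dimension $d\ge3$. The main estimate uses no Hessian bound, no strong convexity, no derivative of the residual and no regularity of the optimal map. We also determine the rate for every time weight $(1-t)^k$ with $k\ge2$ and for targets of lower covering dimension. In every case, including the logarithmic one, we prove a matching lower bound.
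\end{abstract}

\section{Introduction}
Quadratic optimal transport (OT) selects a canonical map between two distributions, the gradient of a convex function. This map moves particles along straight lines, so a generative model that has learned it can sample in one step.

\textbf{Flow matching (FM)} regresses a velocity field on segments joining paired samples \cite{lipman}. The resulting flow is in general not optimal. Minibatch OT pairings \cite{tong} and gradient constraints \cite{liu} aim to correct this, although the latter can have non-optimal fixed points \cite{HCD}. \textbf{Optimal flow matching (OFM)} \cite{OFM} regresses only over the straight flows generated by convex potentials. It recovers the OT map from any pairing, but each evaluation of its velocity requires solving a convex subproblem.

\textbf{Consistent optimal transport flow matching (COFM)} \cite{COFM} replaces the subproblem by a Hamilton--Jacobi (HJ) penalty. Song, Wang and Sun prove that their objective is equivalent to the OT dual on exact HJ solutions. For inexact solutions they bound the map error when the pairing is the optimal plan. That bound involves Hessian and strong convexity constants, and the gradient of the residual, which is not the quantity being penalized. These results leave open whether the objective approaches OT when it is trained on random pairs, and how large the penalty must be.

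The difficulty is that the residual is only sampled along random segments, which may seldom visit the regions crossed by optimal trajectories. A potential can violate the equation there at little cost and reach a loss \emph{below} that of the exact solution. We determine the worst-case order of this effect. Our contributions are as follows.
\begin{itemize}
\item We prove a finite-penalty form of the COFM duality theorem, with an explicit additive error $\varepsilon(\lambda)$ (Theorem~\ref{thm:main}). It covers random pairing. It also covers every other pairing, provided a fixed fraction of the residual samples is paired at random.
\item We deduce bounds on the Kantorovich dual gap and on the error of the one-step map in terms of the trained loss (Theorem~\ref{thm:map}).
\item We show that $\varepsilon(\lambda)$ is optimal for every source that we consider, already for finitely supported targets and smooth, strongly convex potentials (Theorem~\ref{thm:lower}).
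\end{itemize}

Section~\ref{sec:prelim} reviews the background, Section~\ref{sec:method} gives the upper bounds, Section~\ref{sec:sharp} gives the lower bound and examples, and Section~\ref{sec:concl} discusses limitations. The theorems are proved in Appendix~\ref{app}.

\section{Preliminaries and related work}\label{sec:prelim}
\subsection{Optimal transport and Hamilton--Jacobi background}
Let $\mu_0,\mu_1\in\mathcal P_2(\R^d)$, with $\mu_0$ absolutely continuous, and put $\Omega=\supp\mu_0$. For $\nu\in\mathcal P_2(\R^d)$ write
\[
\Cor(\nu)=\max\{\E\ip ZY:\ Z\sim\nu,\ Y\sim\mu_1\}.
\]
Let $\bar\varphi_A(y)=\sup_{x\in A}\{\ip xy-\varphi(x)\}$ and $\bar\varphi=\bar\varphi_{\R^d}$. We use Brenier's theorem in the following form \cite[Chapter~2]{villani}. There is a proper, lower semicontinuous convex $\varphi^*\in L^1(\mu_0)$ with
$\int\varphi^*\rmd\mu_0+\int\overline{\varphi^*}\rmd\mu_1=\Cor(\mu_0)$.
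The unique optimal coupling is induced by $T^*=\nabla\varphi^*$, and $T^*$ is the only gradient of a convex function that pushes $\mu_0$ to $\mu_1$. The \emph{dual gap} of a convex $\varphi:\R^d\to\R$ in $L^1(\mu_0)$ is
\begin{equation}\label{eq:gap}
\Gap(\varphi)=\int\varphi\rmd\mu_0+\int\bar\varphi_\Omega\rmd\mu_1-\Cor(\mu_0)\ \ge0 .
\end{equation}
Cazelles, Pauwels and Portales \cite{CPP} bound the $L^1$ error of $\nabla\varphi$ by a power of the dual gap, without regularity of $T^*$. We will need a variant of such a bound.

The velocity of the displacement interpolation is the gradient of a solution of the HJ equation $\partial_t\psi+\frac12\|\nabla\psi\|^2=0$. Its residual was used as a regularizer in OT-Flow \cite{onken}, and penalized HJ constraints arise as duals of mean field planning problems \cite{GMST}. The static analogue penalizes the squared violation of the Kantorovich constraint under $\mu_0\otimes\mu_1$ with weight $\lambda$. This is quadratically regularized OT, whose cost has bias of order $\lambda^{-2/(d+2)}$ for regular marginals \cite{EN,CGN}. From that literature we borrow the idea of blurring an optimal plan and balancing the added cost against a divergence. In our setting the blur must vary in time and from particle to particle, and the resulting exponent is different.

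\subsection{Optimal flow matching and COFM}
For $(X_0,X_1)\sim\pi\in\Pi(\mu_0,\mu_1)$ let $X_t=(1-t)X_0+tX_1$. Following \cite{COFM}, write
\[
\Psi(t,x)=\tfrac12\|x\|^2+(1-t)\psi(t,x),\qquad \Psi_0=\Psi(0,\cdot),\qquad h=\partial_t\psi+\tfrac12\|\nabla\psi\|^2,
\]
where $\Psi$ is convex in $x$. The velocity is $\nabla\psi$ and the one-step map is $\nabla\Psi_0$. Put
\[
\LFM(\Psi)=\int_0^1\E_\pi\|X_1-X_0-\nabla\psi(t,X_t)\|^2\rmd t,\qquad
\mathcal L^*=2\big(\Cor(\mu_0)-\E_\pi\ip{X_0}{X_1}\big).
\]
The number $\mathcal L^*$ is the loss of the exact OT solution. It is positive unless $\pi$ is optimal.

For $\Omega=\R^d$, Theorem~3.1 of \cite{COFM}, which builds on the identity of \cite{OFM}, can be written as
\begin{equation}\label{eq:source1}
h\equiv0\quad\Longrightarrow\quad 2\Gap(\Psi_0)=\LFM(\Psi)-\mathcal L^* .
\end{equation}
An analogue for action matching \cite{AM} is given in \cite{KK}. If $\|\nabla^2\Psi\|\le L_H$ and $\Psi_0$ is $m$-strongly convex, Theorem~3.2 of \cite{COFM} states, with $\mathcal R=(1-t)h$, a bound of the form
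\begin{equation}\label{eq:source2}
\Gap(\Psi_0)+\tfrac12\mathcal L^*\le\frac{2L_H^2}{m}\LFM(\Psi)+\frac2m\int\E_\pi\|\nabla\mathcal R(t,X_t)\|^2\rmd t .
\end{equation}
Here $L_H\ge\max\{1,m\}$. So for a non-optimal $\pi$ the resulting bound on $\Gap$ is at least $\frac32\mathcal L^*$ at the exact solution. The map estimate in \cite[Theorem~3.3]{COFM} accordingly assumes that $\pi$ is optimal.

Recovery results are known for other objectives. These include zero-loss criteria under a full support condition \cite{HCD,ZHYL}, consistency of a loss based on characteristics \cite{PLZO}, and convergence of a cycle-consistent objective under annealing \cite{cyclot}. We know of no earlier convergence rate for the COFM objective with a non-optimal pairing.

\section{Method}\label{sec:method}
\subsection{Problem setup and learning objective}
Call $\Psi$ \emph{admissible} if it is $C^1$ on $[0,1)\times\R^d$, convex in $x$, and $\Psi_0\in L^1(\mu_0)$. Fix a real $k\ge2$ and a coupling $\pi'\in\Pi(\mu_0,\mu_1)$ from which the residual is sampled. For $\lambda\ge2$ define
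\begin{equation}\label{eq:loss}
\Lres(\Psi)=\int_0^1(1-t)^k\,\E_{\pi'}\,h(t,X_t)^2\rmd t,\qquad
\Exc(\Psi)=\LFM(\Psi)+\lambda\Lres(\Psi)-\mathcal L^* .
\end{equation}
For $\pi'=\pi$, the \emph{excess loss} $\Exc$ is the COFM objective with residual weight $\lambda$, minus a constant. The two forms of the residual loss in \cite{COFM}, written with $\psi$ and with $\Psi$, correspond to $k=2$ and $k=4$.

We assume the following for some $\kappa\ge1$ and $p\in(0,d]$. Balls $B(x,r)$ are closed.
\begin{itemize}
\item[(A1)] The density of $\mu_0$ lies between $f/\kappa$ and $\kappa f$, where $f$ is a log-concave probability density.
\item[(A2)] $\int\|y\|^{(d+1)^2}\rmd\mu_1\le\kappa$. For all $R\ge1\ge r>0$, the set $\supp\mu_1\cap B(0,R)$ can be covered by at most $\kappa R^dr^{-p}$ balls of radius $r$.
\item[(A3)] $\pi\le\kappa\pi'$ and $\mu_0\otimes\mu_1\le\kappa\pi'$.
\end{itemize}
Gaussians and uniform laws on convex bodies satisfy (A1). For $p=d$ and $\kappa\ge3^d$ the covering condition is automatic, so (A2) is only a moment bound. In particular the target may be singular or disconnected. Condition (A3) holds for the default choice $\pi=\pi'=\mu_0\otimes\mu_1$ of \cite{COFM}. It also holds for an arbitrary $\pi$, such as a minibatch OT plan, with $\pi'=\frac12(\pi+\mu_0\otimes\mu_1)$.

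The rate in all our results is
\begin{equation}\label{eq:rate}
\varepsilon(\lambda)=
\begin{cases}
\lambda^{-1/k},& d<2k-2,\\
\lambda^{-1/k}\log\lambda,& d=2k-2,\\
\lambda^{-\frac{d+2p}{kd+p(d+2)}},& d>2k-2 .
\end{cases}
\end{equation}

\subsection{A pathwise inequality}
We use the time variable $s=t/(1-t)$, which also appears in the proofs of \cite{OFM,COFM}, and rescale space with it. Set
\[
u(s,z)=\frac{\Psi(t,(1-t)z)}{1-t}=\frac{1-t}2\|z\|^2+\psi(t,(1-t)z),\qquad H=\partial_su+\tfrac12\|\nabla u\|^2 .
\]
Then $u$ is convex in $z$ and $u(0,\cdot)=\Psi_0$. Since $\mathrm dt=(1-t)^2\mathrm ds$, differentiation gives $\nabla u(s,z)=\nabla\Psi(t,(1-t)z)$ and $H(s,z)=(1-t)^2h(t,(1-t)z)$. Hence
\begin{equation}\label{eq:sform}
\begin{aligned}
\LFM&=\int_0^\infty\E_\pi\|\nabla u(s,X_0+sX_1)-X_1\|^2\rmd s,\\
\Lres&=\int_0^\infty(1+s)^{2-k}\,\E_{\pi'}H(s,X_0+sX_1)^2\rmd s .
\end{aligned}
\end{equation}

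The next lemma compares a training segment with an arbitrary curve aimed at the same target point. The two need not meet. This matters because the penalty degenerates at $t=1$.

\begin{lem}[Comparison of two paths]\label{lem:path}
Let $\Psi$ be admissible, $x,y\in\R^d$ and $S>0$, and let $\xi:[0,2S]\to\R^d$ be Lipschitz. Put $e(s)=\|\nabla u(s,x+sy)-y\|$ and $\Delta=\max_s\|x-\xi_s\|$. Then
\begin{multline*}
2\big[\Psi_0(x)-\Psi_0(\xi_0)+\ip{\xi_0-x}{y}\big]\\
\le\int_0^{2S}\Big(e(s)^2+\|\xi_s'\|^2+2|H(s,x+sy)|+2|H(s,\xi_s+sy)|\Big)\rmd s+\frac{4\Delta^2}S .
\end{multline*}
\end{lem}
\begin{proof}
The function $w(s,v)=u(s,v+sy)-\ip vy-\frac s2\|y\|^2$ is convex in $v$. It satisfies $\|\nabla w(s,x)\|=e(s)$ and $\partial_sw+\frac12\|\nabla w\|^2=H(s,v+sy)$. For every $r\ge0$ this gives
\begin{equation}\label{eq:identity}
\int_0^re(s)^2\rmd s=2w(0,x)-2w(r,x)+2\int_0^rH(s,x+sy)\rmd s .
\end{equation}
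For $r\le2S$, convexity and then the chain rule along $\xi$ give
\[
w(r,x)-\Delta e(r)\le w(r,\xi_r)\le w(0,\xi_0)+\int_0^r\Big(H(s,\xi_s+sy)+\tfrac12\|\xi_s'\|^2\Big)\rmd s .
\]
Therefore
\[
2[w(0,x)-w(0,\xi_0)]\le\int_0^re^2\rmd s+2\Delta e(r)+\int_0^{2S}\Big(\|\xi_s'\|^2+2|H(s,x+sy)|+2|H(s,\xi_s+sy)|\Big)\rmd s .
\]
Average over $r\in[S,2S]$ with distribution function $P(r)=(r-S)_+^2/S^2$. The first term on the right becomes $\int_0^{2S}(1-P)e^2$. Since $P'^2/P=4/S^2$, we have $2\Delta eP'\le Pe^2+4\Delta^2/S^2$. So the second term becomes at most $\int_0^{2S}Pe^2+4\Delta^2/S$.
\end{proof}

\subsection{Connection to optimal transport}
The gap \eqref{eq:gap} may be infinite, since the conjugate is sensitive to points far in the tails of $\mu_0$. To have a statement for every admissible potential, define for $K\ge1$
\begin{equation}\label{eq:gapK}
\Gap_K(\varphi)=\int\varphi\rmd\mu_0+\sup_{\nu\le K\mu_0}\Big\{\Cor(\nu)-\int\varphi\rmd\nu\Big\}-\Cor(\mu_0),
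\end{equation}
where $\nu$ ranges over probability measures. Clearly $0\le\Gap_K\le\Gap$. Under (A1), $\Gap_K\uparrow\Gap$ as $K\to\infty$. To see this, let $Z$ maximize $\ip\cdot Y-\varphi$ over a finite subset of the interior of $\Omega$, add a small uniform noise, and let the finite set increase to a dense one.

\begin{theorem}[OT duality at finite penalty]\label{thm:main}
Assume \textup{(A1)--(A3)} and let $K\ge1$. There is a constant $C$, depending only on $d,k,p,\kappa,f,K$, such that for all $\lambda\ge2$ and all admissible $\Psi$,
\begin{equation}\label{eq:main}
2\Gap_K(\Psi_0)+\frac\lambda2\Lres(\Psi)\le\Exc(\Psi)+C\varepsilon(\lambda).
\end{equation}
Moreover, $-C\varepsilon(\lambda)\le\inf_\Psi\Exc(\Psi)\le0$.
\end{theorem}

In \eqref{eq:main} the FM loss has coefficient one, as in \eqref{eq:source1}. The offset $\mathcal L^*$ caused by the pairing therefore cancels, which it does not do in \eqref{eq:source2}. If the training loss of $\Psi$ is within $\delta$ of its infimum over admissible potentials, then $\Exc(\Psi)\le\delta$. If $\Lres(\Psi)=0$, letting $\lambda\to\infty$ and then $K\to\infty$ gives $2\Gap(\Psi_0)\le\LFM(\Psi)-\mathcal L^*$. This is the half of \eqref{eq:source1} that identifies the minimizers, and it needs the equation only at the sampled points.

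The proof applies Lemma~\ref{lem:path} to randomly blurred optimal trajectories. At early times, a trajectory is covered by the random segments aimed at nearby target points. At late times, we use only the segments aimed at its own target point. The cost of the blur in the second phase produces the three cases in \eqref{eq:rate}.

A fixed $K$ is enough to control the full dual gap and the map.

\begin{theorem}[Dual gap and one-step map]\label{thm:map}
Assume \textup{(A1)--(A3)}. Let $\lambda\ge2$ and let $\Psi$ be admissible.
\begin{enumerate}
\item[(a)] Let $A\subset\Omega$ be compact with $\inf_Af>0$. Suppose that for every $y\in\supp\mu_1$ the supremum of $\ip\cdot y-\Psi_0$ over $\Omega$ is attained in $A$. Then for every $\theta\in(0,1)$,
\[
2\theta\,\Gap(\Psi_0)\le\Exc(\Psi)+C\varepsilon(\lambda).
\]
\item[(b)] If in addition $\Omega=\R^d$ and $\nabla\Psi_0$ is $L_H$-Lipschitz, then
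\[
\|\nabla\Psi_0-T^*\|_{L^2(\mu_0)}^2\le\frac{L_H}\theta\big(\Exc(\Psi)+C\varepsilon(\lambda)\big).
\]
\item[(c)] If $f$ is Gaussian, or if $\supp\mu_1\subset B(0,R)$, then with no further condition on $\Psi$,
\[
\Big(\int\min\{1,\|\nabla\Psi_0-T^*\|\}\rmd\mu_0\Big)^2\le C\big(\max\{\Exc(\Psi),0\}+\varepsilon(\lambda)\big).
\]
\end{enumerate}
The constants depend only on $d,k,p,\kappa,f$, on $\theta$ and $\inf_Af$ in \textup{(a)} and \textup{(b)}, and on $R$ in the second case of \textup{(c)}.
\end{theorem}

In the setting of (c), the one-step maps of approximate minimizers converge in measure to the Brenier map as $\lambda\to\infty$ and the optimization error tends to zero. No optimally paired data are needed.

\begin{remark}
If $f$ is uniform on a convex body, the hypothesis of \textup{(a)} holds for every admissible $\Psi$, with $A=\Omega$. If $\Omega=\R^d$, $\supp\mu_1\subset B(0,R)$ and $\Psi_0$ is $m$-strongly convex as in \cite{COFM}, it holds with $A=B\big(0,(R+\|\nabla\Psi_0(0)\|)/m\big)$.
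\end{remark}

\section{Sharpness and examples}\label{sec:sharp}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\mu_0$ satisfy \textup{(A1)}, and let $k\ge2$ and $p\in(0,d]$. There are $c>0$ and $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$ there are a finitely supported $\mu_1$ on $[-2,2]^d$, satisfying \textup{(A2)} with a constant depending only on $d$, and an admissible $\Psi$, such that for $\pi=\pi'=\mu_0\otimes\mu_1$,
\[
\Exc(\Psi)\le-c\,\varepsilon(\lambda),\qquad
\Gap_2(\Psi_0)\ge c\,\varepsilon(\lambda),\qquad
\Big(\int\min\{1,\|\nabla\Psi_0-T^*\|\}\rmd\mu_0\Big)^2\ge c\,\varepsilon(\lambda).
\]
The potential $\Psi$ is smooth on $[0,1]\times\R^d$ and satisfies $\Psi(1,x)=\frac12\|x\|^2$. Its spatial Hessian lies between two positive constants, which depend on $\lambda$.
\end{theorem}

Thus the order $\varepsilon(\lambda)$ cannot be reduced in Theorem~\ref{thm:main} or in Theorem~\ref{thm:map}(c). Taking $f$ uniform shows the same for Theorem~\ref{thm:map}(a). For random pairing, a fixed source and any sufficiently large fixed $\kappa$, we obtain
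\[
\sup_{\mu_1\text{ satisfying (A2)}}\Big[\mathcal L^*-\inf_\Psi\big(\LFM+\lambda\Lres\big)\Big]\asymp\varepsilon(\lambda)\qquad(\lambda\to\infty).
\]
In particular, no finite weight makes the exact OT solution a minimizer for all targets. Table~\ref{tab} lists the rates for the two time weights of \cite{COFM}.

\begin{table}[ht]
\centering
\caption{The sharp rate $\varepsilon(\lambda)$ for general targets ($p=d$).}\label{tab}
\begin{tabular}{llll}
\toprule
Time weight & Low dimension & Critical dimension & High dimension\\
\midrule
$(1-t)^2$ & $\lambda^{-1/2}$, $d=1$ & $\lambda^{-1/2}\log\lambda$, $d=2$ & $\lambda^{-3/(d+4)}$, $d\ge3$\\
$(1-t)^4$ & $\lambda^{-1/4}$, $d\le5$ & $\lambda^{-1/4}\log\lambda$, $d=6$ & $\lambda^{-3/(d+6)}$, $d\ge7$\\
\bottomrule
\end{tabular}
\end{table}

Damping the residual more strongly near $t=1$ slows the worst-case convergence in every dimension. For $k=2$ and $d\ge3$, the rate is faster than the rate $\lambda^{-2/(d+2)}$ of the static penalty. Finally, \eqref{eq:rate} gives $\varepsilon(\lambda)\le C\lambda^{-1/(k+p)}$ for all $d$. For data on a compact $p$-dimensional submanifold, the exponent therefore stays bounded away from zero as the ambient dimension grows.

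\section{Conclusion}\label{sec:concl}
We extended the duality theorem for COFM from exact HJ solutions to the penalized objective with random pairs, and we found the exact worst-case order of the resulting error.

The analysis has several limitations. It concerns the population objective, and its constants depend on the dimension. Unlike the exact identity \eqref{eq:source1}, it needs (A1)--(A3). The target in Theorem~\ref{thm:lower} depends on $\lambda$. The lower bound on the map error is attained by a potential whose loss is below that of the exact solution, and a global minimizer might be more accurate. The pushforward variant of the consistency loss in \cite{COFM} is not covered. That variant and finite-sample bounds are natural directions for further work.

\appendix
\section{Proofs of Theorems}\label{app}
Constants $c,C>0$ may change from line to line. They depend only on the quantities allowed in the statement being proved, and never on $\lambda$.

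\paragraph{The source density.}
Translating $\mu_0$ by a vector $o$ and replacing $u(s,z)$ by $u(s,z-o)$ changes no loss, gap or map error. It replaces $\Psi(t,x)$ by $\Psi(t,x-(1-t)o)$. We may thus assume that $0$ is interior to $\Omega$. A log-concave density satisfies $f(x)\le Ce^{-c\|x\|}$, and it is positive and continuous in the interior of its support. Let $M=\sup f$, and choose $\omega,c_0\in(0,1]$ so that $f\ge c_0M$ on $\Lambda=[-\omega,\omega]^d$. By log-concavity,
\begin{equation}\label{eq:F1}
f((1-\eta)x+\eta v)\ge f(x)^{1-\eta}(c_0M)^\eta\ge c_0^\eta f(x)\qquad(x\in\R^d,\ v\in\Lambda,\ 0\le\eta<1).
\end{equation}
Let $f_\sigma(x)=\inf_{B(x,\sigma)}f$. For $\sigma=\eta\omega$ with $\eta\le\frac12$, \eqref{eq:F1} gives $f_\sigma(x)\ge c_0^\eta f(x/(1-\eta))$. The right side has integral $c_0^\eta(1-\eta)^d\ge1-C\eta$. Hence, for all $\sigma>0$,
\begin{equation}\label{eq:F2}
\int(f-f_\sigma)\rmd x\le C\sigma .
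\end{equation}

\paragraph{The scales.}
Put
\[
\beta(s)=(s^k/\lambda)^{1/(d+2)},\qquad s_*=\lambda^{\frac d{kd+p(d+2)}},\qquad S=\lambda^{1/k}.
\]
Then $1\le s_*\le S$, $\beta(S)=1$ and $\beta_*:=\beta(s_*)=s_*^{-p/d}$. The ratio $S/s_*$ is a positive power of $\lambda$. Integrating the power $\beta(s)^2/s^2=\lambda^{-2/(d+2)}s^{2k/(d+2)-2}$ in the three cases of \eqref{eq:rate} gives
\begin{equation}\label{eq:scales}
\int_{s_*}^{2S}\frac{\beta(s)^2}{s^2}\rmd s\asymp\varepsilon(\lambda),\qquad\text{and hence}\qquad\frac{\beta_*^2}{s_*}+\frac1S\le C\varepsilon(\lambda).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}: OT duality at finite penalty}
We may assume $\Exc(\Psi)<\infty$. Fix a probability measure $\nu\le K\mu_0$. Its density is at most $K\kappa f$. Let $T_\nu$ be the Brenier map from $\nu$ to $\mu_1$. By gluing, construct $(X_0,Y,Z)$ with $(X_0,Y)\sim\pi$, $Z\sim\nu$ and $Y=T_\nu(Z)$. Let $U$ be uniform on $\Lambda$ and independent of these.

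\emph{Step 1: an index for each particle.}
Let $n=n(Z)$ be the least $j\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:index}
f(Z)\ge\frac1j,\qquad f_{1/j}(Z)\ge\frac{f(Z)}2,\qquad \mu_1\Big(B\Big(Y,\frac1{2s_*}\Big)\Big)\ge\frac{s_*^{-p}}j .
\end{equation}
Put $\gamma=\frac{d+1}{d+2}$ and $\alpha=\frac{(d+1)^2}{(d+1)^2+d}$, so that $\frac12<\gamma<\alpha<1$. The first condition fails with probability at most $K\kappa j^{-\alpha}\int f^{1-\alpha}$. The second fails with probability at most $2K\kappa\int(f-f_{1/j})\le C/j$, by \eqref{eq:F2}.

For the third, cover $\supp\mu_1\cap B(0,R)$ by at most $\kappa R^d(4s_*)^p$ balls of radius $1/(4s_*)$. A ball containing a point where the condition fails has mass below $s_*^{-p}/j$. So the failure probability is at most $CR^d/j+\kappa R^{-(d+1)^2}$. This is at most $Cj^{-\alpha}$ for $R=j^{1/((d+1)^2+d)}$.

Altogether $\mathbb P(n>j)\le Cj^{-\alpha}$. Each moment of $Z$ is bounded by a constant, so H\"older's inequality gives
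\begin{equation}\label{eq:moment}
\E\big[(1+\|Z\|^2)\,n^\gamma\big]\le C .
\end{equation}

\emph{Step 2: the comparison curve.}
Let $g(s)=\max\{s,s_*\}^{k-2}/\lambda$. Since $k\ge2$ and $s_*\ge1$,
\begin{equation}\label{eq:g}
\frac1{g(s)}\le2^{k-2}\lambda(1+s)^{2-k},\qquad\int_0^{2S}g\rmd s\le\frac{2^{k-1}}S .
\end{equation}
With $s_n=s_*/n$, define
\[
\eta(s)=\min\Big\{\frac12,\ \big(ns^2g(s)\big)^{1/(d+2)}\Big\}\quad(s\ge s_n),\qquad
\eta(s)=\frac s{s_n}\,\eta(s_n)\quad(0\le s\le s_n),
\]
and let $\xi_s=(1-\eta(s))Z+\eta(s)U$. This curve is Lipschitz, $\xi_0=Z$, and $0\le\eta'\le C\eta/s$ almost everywhere. We claim that
\begin{equation}\label{eq:energy}
\int_0^{2S}\frac{\eta(s)^2}{s^2}\rmd s\le Cn^\gamma\varepsilon(\lambda).
\end{equation}
Note that $s^2g(s)$ equals $(s/s_*)^2\beta_*^{d+2}$ for $s\le s_*$, and $\beta(s)^{d+2}$ for $s\ge s_*$. So $[0,s_n]$ contributes $\eta(s_n)^2/s_n\le n^{d/(d+2)}\beta_*^2/s_*$. The interval $[s_n,s_*]$ contributes at most
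\[
n^{\frac2{d+2}}\frac{\beta_*^2}{s_*}\int_{1/n}^1\sigma^{\frac4{d+2}-2}\rmd\sigma\le(d+2)\,n^\gamma\frac{\beta_*^2}{s_*},
\]
where we multiplied the integrand by $(n\sigma)^{(d-1)/(d+2)}\ge1$. The interval $[s_*,2S]$ contributes at most $n^{2/(d+2)}\int_{s_*}^{2S}\beta^2/s^2$. Now \eqref{eq:scales} gives \eqref{eq:energy}. Together with \eqref{eq:moment}, this yields
\begin{equation}\label{eq:kinetic}
\E\int_0^{2S}\|\xi_s'\|^2\rmd s+\frac4S\,\E\max_s\|X_0-\xi_s\|^2\le C\varepsilon(\lambda).
\end{equation}

\emph{Step 3: comparison with the sampled points.}
Define the random weight
\[
W_s=\begin{cases}
n^{-3/2}s_*^{-p},& s\le s_n,\\
\eta(s)^d/n,& s>s_n,\ \eta(s)<\frac12,\\
n^{-1/2},& s>s_n,\ \eta(s)=\frac12,
\end{cases}
\]
and the density $\rho_s(z)=\int f(z-sy)\rmd\mu_1(y)$. We claim that for each $s>0$ and each Borel $F\ge0$,
\begin{equation}\label{eq:sampling}
\E\big[W_sF(\xi_s+sY)\big]\le C\int F\rho_s\rmd z\le C\kappa^2\,\E_{\pi'}F(X_0+sX_1).
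\end{equation}
The second inequality follows from (A1) and (A3). We prove the first on two complementary events.

On $\{s>s_n\}$, condition on $Z$, which determines $Y$, $n$ and $\eta=\eta(s)$. Then $\xi_s$ has density $\eta^{-d}/|\Lambda|$ on $(1-\eta)Z+\eta\Lambda$. By \eqref{eq:F1} and \eqref{eq:index}, $f\ge c_0/n$ on this set, and $f\ge(c_0M/n)^{1/2}$ on it when $\eta=\frac12$. In both cases $W_s$ times the conditional density is at most $Cf$. This event therefore contributes at most
\[
C\,\E\int F(x+sY)f(x)\rmd x=C\int F\rho_s\rmd z .
\]

Next fix a power of two $j$ with $s\le s_*/j$. On $\{n=j\}$, the value $\eta=\eta(s)\le\frac12$ is deterministic. For $y\in B(Y,1/(2s_*))$ we have
\[
\xi_s+s(Y-y)=(1-\eta)\Big(Z+\frac{s(Y-y)}{1-\eta}\Big)+\eta U,\qquad\Big\|\frac{s(Y-y)}{1-\eta}\Big\|\le\frac1j .
\]
Hence \eqref{eq:F1} and \eqref{eq:index} give
\[
\rho_s(\xi_s+sY)\ge\frac{c_0}2f(Z)\frac{s_*^{-p}}j=\frac{c_0}2\,j^{1/2}f(Z)\,W_s .
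\]
For fixed $U$, put $\Theta(z)=(1-\eta)z+\eta U+sT_\nu(z)$. Since $T_\nu$ is monotone, $\|\Theta(z)-\Theta(z')\|\ge\frac12\|z-z'\|$ on its domain. So $\Theta$ pushes Lebesgue measure on that domain to at most $2^d$ times Lebesgue measure. As the density of $Z$ is at most $K\kappa f$,
\[
\E\big[\mathbf 1_{\{n=j\}}W_sF(\xi_s+sY)\big]\le Cj^{-1/2}\,\E_U\int_{\{n=j\}}(F\rho_s)(\Theta(z))\rmd z\le Cj^{-1/2}\int F\rho_s\rmd z .
\]
Summing over powers of two completes the proof of \eqref{eq:sampling}.

We also need to bound $\int g/W_s$. In the first case of the definition of $W_s$,
\[
\int_0^{s_n}\frac g{W_s}\rmd s=n^{1/2}\frac{s_*^{k-1+p}}\lambda=n^{1/2}\frac{\beta_*^2}{s_*}.
\]
In the second case $\eta^{d+2}=ns^2g$, so $g/W_s=\eta^2/s^2$. In the third case $g/W_s=n^{1/2}g$. By \eqref{eq:scales}, \eqref{eq:moment}, \eqref{eq:g} and \eqref{eq:energy},
\begin{equation}\label{eq:inverse}
\E\int_0^{2S}\frac{g(s)}{W_s}\rmd s\le C\varepsilon(\lambda).
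\end{equation}

\emph{Step 4: proof of \eqref{eq:main}.}
For $\Gamma>0$ we have $2|H|\le W_sH^2/(\Gamma g)+\Gamma g/W_s$. Apply \eqref{eq:sampling} with $F=H(s,\cdot)^2$, and use \eqref{eq:sform}, \eqref{eq:g} and \eqref{eq:inverse}. For a large enough constant $\Gamma$,
\[
2\,\E\int_0^{2S}|H(s,\xi_s+sY)|\rmd s\le\frac\lambda4\Lres+C\varepsilon(\lambda).
\]
The same bound holds for $H(s,X_0+sY)$: use the weight $1$, the inequality $\pi\le\kappa\pi'$, and \eqref{eq:g}. Now take expectations in Lemma~\ref{lem:path} with $x=X_0$ and $y=Y$. With \eqref{eq:kinetic} this gives
\[
2\Big[\int\Psi_0\rmd\mu_0-\int\Psi_0\rmd\nu+\Cor(\nu)-\E_\pi\ip{X_0}{X_1}\Big]\le\LFM+\frac\lambda2\Lres+C\varepsilon(\lambda).
\]
The supremum of the left side over $\nu$ is $2\Gap_K(\Psi_0)+\mathcal L^*$. This proves \eqref{eq:main}, and hence also $\Exc\ge-C\varepsilon(\lambda)$.

\emph{Step 5: the infimum is nonpositive.}
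For $\delta>0$ take the Moreau envelope
\[
u(s,z)=\min_x\Big\{\varphi^*(x)+\frac{\|z-x\|^2}{2(s+\delta)}\Big\}=\max_y\Big\{\ip zy-\overline{\varphi^*}(y)-\frac{s+\delta}2\|y\|^2\Big\}.
\]
It is $C^1$ and convex in $z$, with $H=0$ and $u(0,\cdot)\le\varphi^*$, so it defines an admissible potential. The second formula gives $w(r,x)\ge-\overline{\varphi^*}(y)-\frac\delta2\|y\|^2$ in \eqref{eq:identity}. Letting $r\to\infty$ and integrating against $\pi$ gives $\Exc\le\delta\,\E\|X_1\|^2$. Let $\delta\to0$.\qed

\subsection*{Proof of Theorem \ref{thm:map}: dual gap and one-step map}
Write $\varphi=\Psi_0$ and let $X\sim\mu_0$.

\emph{Part (a).}
By Theorem~\ref{thm:main}, it suffices to show $\Gap_K(\varphi)\ge\theta\,\Gap(\varphi)$ for $K=\kappa^2(1-\theta)^{-d}M/\inf_Af$. The density estimate below is a form of the known bound for Wasserstein barycenters \cite{AC}. We prove it directly.

Choose measures $\mu_1^N$, carried by finite subsets $\{y_i\}$ of $\supp\mu_1$, that converge to $\mu_1$ in the quadratic Wasserstein distance. Let $Y^N$ be the image of $X$ under the Brenier map to $\mu_1^N$, and let $V_i$ be the set that this map sends to $y_i$. Let $z_i\in A$ maximize $\ip\cdot{y_i}-\varphi$ over $\Omega$. Put $Z=(1-\theta)X+\theta z_i$ on $\{X\in V_i\}$.

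For $x\in V_i$ and $x'\in V_j$ with $i\ne j$, both $\ip{x-x'}{y_i-y_j}$ and $\ip{z_i-z_j}{y_i-y_j}$ are nonnegative. So the sets $(1-\theta)V_i+\theta z_i$ are pairwise separated by hyperplanes, and they overlap only in null sets. The density of $Z$ at almost every $z=(1-\theta)x+\theta z_i$, $x\in V_i$, is therefore at most $\kappa(1-\theta)^{-d}f(x)$. Also $f(z)\ge\min\{f(x),f(z_i)\}\ge f(x)\inf_Af/M$. Hence the law of $Z$ is at most $K\mu_0$.

Convexity of $\varphi$ gives
\[
\ip Z{Y^N}-\varphi(Z)\ge(1-\theta)\big[\ip X{Y^N}-\varphi(X)\big]+\theta\,\bar\varphi_A(Y^N).
\]
Glue on $Y\sim\mu_1$ with $\E\|Y-Y^N\|^2\to0$. The variables $Z$ are bounded in $L^2$, and $\E\ip X{Y^N}\to\Cor(\mu_0)$. The function $\bar\varphi_A$ is Lipschitz and equals $\bar\varphi_\Omega$ on $\supp\mu_1$. Thus
\[
\Gap_K(\varphi)\ge\E\big[\ip ZY-\varphi(Z)\big]+\int\varphi\rmd\mu_0-\Cor(\mu_0)\ge\theta\,\Gap(\varphi)-o(1).
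\]

\emph{Part (b).}
If $\nabla\varphi$ is $L_H$-Lipschitz, testing the conjugate at $x+(y-\nabla\varphi(x))/L_H$ gives
\[
\varphi(x)+\bar\varphi(y)-\ip xy\ge\frac1{2L_H}\|y-\nabla\varphi(x)\|^2 .
\]
Put $y=T^*(x)$, integrate against $\mu_0$, and apply (a).

\emph{Part (c).}
By Theorem~\ref{thm:main}, it suffices to prove
\begin{equation}\label{eq:L1}
\Big(\int\min\{1,\|\nabla\varphi-T^*\|\}\rmd\mu_0\Big)^2\le C\,\Gap_2(\varphi).
\end{equation}
Fix $\sigma\in(0,1]$. In both cases of (c) we have $\int\|T^*\|(f-f_\sigma)\le C\sigma$. For bounded targets this follows from \eqref{eq:F2}. For Gaussian $f$ it follows from $f-f_\sigma\le C\sigma(1+\|x\|)f$ and the Cauchy--Schwarz inequality.

We make one Metropolis step from $X$. Let $V$ be uniform on $B(0,\sigma)$ and independent of $X$, and put $a(x,v)=\kappa^{-1}\min\{f(x),f(x+v)\}$. Set $X'=X+V$ with conditional probability $a(X,V)/\frac{\mathrm d\mu_0}{\mathrm dx}(X)$, and $X'=X$ otherwise. Since $a(x,v)=a(x+v,-v)$, we have $X'\sim\mu_0$. Let
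\[
D=\ip{X'-X}{T^*(X)}-\varphi(X')+\varphi(X).
\]
The variable equal to $X'$ on $\{D>0\}$ and to $X$ elsewhere has law at most $2\mu_0$. Coupling it with $T^*(X)$ in \eqref{eq:gapK} shows that $\E D_+\le\Gap_2(\varphi)$. Since $\E\varphi(X')=\E\varphi(X)$ and $\E V=0$,
\[
|\E D|=\Big|\E_V\int\ip V{T^*(x)}\Big(a(x,V)-\frac{f(x)}\kappa\Big)\rmd x\Big|\le\sigma\int\|T^*\|(f-f_\sigma)\rmd x\le C\sigma^2 .
\]
Hence $\E D_-\le\Gap_2(\varphi)+C\sigma^2$.

Let $\tilde e=(\nabla\varphi-T^*)/\max\{1,\|\nabla\varphi-T^*\|\}$. Convexity gives $D_-\ge\ip{\tilde e(X)}{X'-X}_+$. By \eqref{eq:F2},
\[
\E D_-\ge c\sigma\int\|\tilde e\|f_\sigma\rmd x\ge c\sigma\int\|\tilde e\|\rmd\mu_0-C\sigma^2 .
\]
So $\int\|\tilde e\|\rmd\mu_0\le C(\Gap_2(\varphi)/\sigma+\sigma)$ for all $\sigma\in(0,1]$. Optimizing in $\sigma$ proves \eqref{eq:L1} when $\Gap_2(\varphi)\le1$. Otherwise \eqref{eq:L1} is trivial.\qed

\subsection*{Proof of Theorem \ref{thm:lower}: matching lower bound}
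Throughout, $\lambda$ is large, so $\beta_*$ and $\varepsilon(\lambda)$ are small. Superscripts denote coordinates, and $\mathbf e_1$ is the first basis vector.

\emph{Step 1: the target.}
Put $\ell=1/s_*$ and $N=\lfloor\omega/(4\beta_*)\rfloor$. Then $N\le\frac14\ell^{-p/d}$ and $N\ell\le\frac14$. For $v\in\R$, let $i(v)$ be an integer in $[-N,N]$ nearest to $v/\beta_*$, and set
\[
\tau_0(v)=\ell\,i(v)+\mathbf 1_{\{v>\omega/2\}},\qquad\varphi^*(x)=\sum_{l=1}^d\int_0^{x^l}\tau_0(v)\rmd v .
\]
Since $\tau_0$ is nondecreasing, $\varphi^*$ is convex. Let $T^*=\nabla\varphi^*$ and $\mu_1=T^*_\#\mu_0$. Then $T^*$ is the Brenier map, and $\mu_1$ is carried by a finite subset of $[-2,2]^d$.

For $r\le1$, the range of $\tau_0$ is covered by $C\min\{N,1+N\ell/r\}$ intervals of length $r$. This number is at most $Cr^{-p/d}$: use the first entry of the minimum if $r\le\ell$, and the second otherwise. So (A2) holds with a constant depending only on $d$. With $J=\{j\in\mathbb Z^d:\|j\|_\infty<N\}$, we have
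\[
\mu_1(\ell J)\ge\mu_0\big([-\omega/8,\omega/8]^d\big)=:m_0>0 .
\]

\emph{Step 2: the initial potential.}
Let $0<b\le\omega$ and $0<\delta<\min\{\beta_*/4,\ell,b^2/2\}$. Let $\varphi$ be $\frac\delta2\|x\|^2$ plus the convolution of $\varphi^*$ with an even product mollifier supported in $[-\delta,\delta]^d$. Then
\[
\varphi^*\le\varphi\le\varphi^*+C\delta(1+\|x\|^2),\qquad\nabla\varphi(x)=(\tau(x^1),\dots,\tau(x^d)),
\]
where $\tau$ is smooth and $\tau'$ lies between two positive constants. For integers $|i|\le N$ we have $\tau(i\beta_*)=\ell i+\delta i\beta_*$, and $|\delta i\beta_*|<\ell/2$. By monotonicity of $\tau$,
\begin{equation}\label{eq:cell}
j\in J,\quad\|y-\ell j\|\le\ell/2\quad\Longrightarrow\quad\|\nabla\bar\varphi(y)-\beta_*j\|\le\sqrt d\,\beta_* .
\end{equation}

Take $\Psi_0(x)=\varphi(x-b\mathbf e_1)$. Its conjugate is $\Phi(y)=\bar\varphi(y)+by^1\le\overline{\varphi^*}(y)+by^1$. Therefore
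\begin{equation}\label{eq:initial}
\begin{aligned}
\int\Psi_0\rmd\mu_0+\int\Phi\rmd\mu_1-\Cor(\mu_0)
&\le\E\big[\varphi^*(X_0-b\mathbf e_1)-\varphi^*(X_0)+b\tau_0(X_0^1)\big]+C\delta\\
&\le b\,\E\big[\tau_0(X_0^1)-\tau_0(X_0^1-b)\big]+C\delta\le Cb^2 .
\end{aligned}
\end{equation}
The last step uses that $X_0^1$ has a bounded density and that $\tau_0$ has total variation at most $\frac32$.

If $\omega/2<x^1<(\omega+b)/2$, then $\tau_0(x^1)=N\ell+1$, whereas $\tau(x^1-b)\le N\ell+\frac12$. This slab has $\mu_0$-mass at least $cb$, so
\begin{equation}\label{eq:error}
\int\min\{1,\|\nabla\Psi_0-T^*\|\}\rmd\mu_0\ge cb .
\end{equation}

\emph{Step 3: a perturbed Hopf formula.}
Let $a,\vartheta>0$ be small constants, to be fixed independently of $\lambda$, with $\vartheta^{k/(d+2)}\le\frac12$. Let $\chi:\R^d\to[0,1]$ be a fixed smooth function supported in the open unit ball, with $\chi(0)=1$. Let $\zeta:\R\to[0,1]$ be smooth, supported in $[s_*,\vartheta S]$, and equal to one on $[2s_*,\vartheta S/2]$. With $r(s)=\beta(s)/s$, put
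\[
q(s,y)=a\,\zeta(s)\,r(s)^2\sum_{j\in J}\chi\Big(\frac{y-\ell j}{r(s)}\Big),\qquad Q(s,y)=\int_0^sq(s',y)\rmd s',\qquad I=\int\zeta r^2\rmd s .
\]
On the support of $\zeta$ we have $\beta_*\le\beta(s)\le\vartheta^{k/(d+2)}$ and $r(s)\le\ell/2$, so the bumps are disjoint. The integration that gave \eqref{eq:scales} shows that $I\ge c_\vartheta\,\varepsilon(\lambda)$ for large $\lambda$. For small $a$,
\[
\|\nabla^2Q(s,y)\|\le Cas\le\frac s2,\qquad\|\nabla Q(s,y)\|\le Ca\int_0^s\frac{\beta(s')}{s'}\rmd s'\le\beta(s).
\]
Define
\begin{equation}\label{eq:hopf}
u(s,z)=\max_y\Big\{\ip zy-\Phi(y)-\frac s2\|y\|^2+Q(s,y)\Big\}.
\end{equation}
The corresponding $\Psi(t,\cdot)$ is the conjugate of $(1-t)\big(\Phi-Q(s,\cdot)\big)+\frac t2\|\cdot\|^2$. This function is smooth in $(t,y)\in[0,1]\times\R^d$, because $Q$ does not depend on $s$ for $s\ge\vartheta S$. Its Hessian lies between two positive constants. By the implicit function theorem, $\Psi$ is admissible and has the regularity stated in the theorem. Its values at $t=0$ and $t=1$ are $\Psi_0$ and $\frac12\|x\|^2$.

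The maximizer in \eqref{eq:hopf} is $y=\nabla u(s,z)$, and $\partial_su=-\frac12\|y\|^2+q(s,y)$. Hence
\[
H(s,z)=q(s,\nabla u(s,z))\in[0,\,a\zeta(s)r(s)^2].
\]

\emph{Step 4: the residual is rarely sampled.}
Suppose $H(s,z)\ne0$. Then $s\in[s_*,\vartheta S]$, and $y=\nabla u(s,z)$ is within $r(s)$ of some $\ell j$ with $j\in J$. The optimality condition in \eqref{eq:hopf} is $z=\nabla\bar\varphi(y)+b\mathbf e_1+sy-\nabla Q(s,y)$. By \eqref{eq:cell},
\[
\big\|z-b\mathbf e_1-(\beta_*+s\ell)j\big\|\le(2+\sqrt d)\,\beta(s).
\]
So, given $X_1$, the event $H(s,X_0+sX_1)\ne0$ forces $X_0$ to lie within $(2+\sqrt d)\beta(s)$ of a translated cubic lattice with spacing $\beta_*+s\ell\ge1$. Since $X_0$ is independent of $X_1$ and has density at most $Ce^{-c\|x\|}$, this event has probability at most $C_1\beta(s)^d$. Here $C_1$ depends only on $d,\kappa,f$. Using $\lambda s^{-k}\beta(s)^{d+2}=1$, we get
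\begin{equation}\label{eq:rare}
\int_0^\infty\E H(s,X_0+sX_1)\rmd s\le C_1\vartheta^{\frac{kd}{d+2}}aI,\qquad
\lambda\Lres\le C_1a^2\int\lambda s^{2-k}\zeta r^4\beta^d\rmd s=C_1a^2I .
\end{equation}

\emph{Step 5: the loss.}
By \eqref{eq:hopf}, the function $w$ in \eqref{eq:identity} satisfies $w(s,x)\ge-\Phi(y)+Q(s,y)$. We have $Q\ge0$, and $Q(s,\ell j)=aI$ for $j\in J$ and $s\ge\vartheta S$. Let the upper limit in \eqref{eq:identity} tend to infinity and take expectations. With \eqref{eq:initial} and \eqref{eq:rare}, this gives
\[
\Exc(\Psi)\le Cb^2-aI\Big(2m_0-2C_1\vartheta^{\frac{kd}{d+2}}-C_1a\Big).
\]
Fix $\vartheta$ and $a$ so small that the bracket is at least $m_0$. Then take $b=c'\sqrt{\varepsilon(\lambda)}$ with a small enough constant $c'$. This gives $\Exc(\Psi)\le-c\,\varepsilon(\lambda)$. The bound on the map error is \eqref{eq:error}. The bound on $\Gap_2(\Psi_0)$ follows from \eqref{eq:L1}, which applies because the target is bounded.\qed

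\begin{thebibliography}{KMGK24}
\bibitem[AC11]{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.
\bibitem[CGN26]{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.
\bibitem[CPP26]{CPP} E. Cazelles, E. Pauwels and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
\bibitem[EN22]{EN} S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.
\bibitem[GMST18]{GMST} P. J. Graber, A. R. M\'esz\'aros, F. J. Silva and D. Tonon. The planning problem in mean field games as regularized mass transport. arXiv:1811.02706, 2018.
\bibitem[HCD25]{HCD} J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. In \emph{NeurIPS}, 2025. arXiv:2505.19712.
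\bibitem[KK25]{KK} N. Kornilov and A. Korotin. On the equivalence of optimal transport problem and action matching with optimal vector fields. arXiv:2510.27385, 2025.
\bibitem[KMGK24]{OFM} N. Kornilov, P. Mokrov, A. Gasnikov and A. Korotin. Optimal flow matching: learning straight trajectories in just one step. In \emph{NeurIPS}, 2024.
\bibitem[LCB$^+$23]{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
\bibitem[Liu22]{liu} Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem[NBSM23]{AM} K. Neklyudov, R. Brekelmans, D. Severo and A. Makhzani. Action matching: learning stochastic dynamics from samples. In \emph{ICML}, 2023.
\bibitem[OFLR21]{onken} D. Onken, S. W. Fung, X. Li and L. Ruthotto. OT-Flow: fast and accurate continuous normalizing flows via optimal transport. In \emph{AAAI}, 2021.
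\bibitem[PLZO25]{PLZO} Y. Park, S. Liu, M. Zhou and S. Osher. Neural Hamilton--Jacobi characteristic flows for optimal transport. arXiv:2510.01153, 2025.
\bibitem[SWS25]{COFM} F. Song, Z. Wang and J. Sun. COFM: consistent optimal transport flow matching via partially input convex neural networks. arXiv:2511.06042, 2025.
\bibitem[TFM$^+$24]{tong} A. Tong, K. Fatras, N. Malkin, G. Huguet, Y. Zhang, J. Rector-Brooks, G. Wolf and Y. Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Transactions on Machine Learning Research}, 2024.
\bibitem[Vil03]{villani} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem[XLW$^+$26]{cyclot} S. Xu, J. Liu, S.-H. Wang, S. Broecker, Y. Huang, B. Wang and T. Strohmer. CyclOT: learning quadratic optimal transport maps via synchronized forward--backward interpolants. arXiv:2609.13892, 2026.
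\bibitem[ZHYL26]{ZHYL} L. Zhang, R. Huang, Y. Yu and L. Li. Potential matching optimal transport: continuous normalizing flows for exact $p$-Wasserstein dynamics. arXiv:2608.05666, 2026.
\end{thebibliography}

\end{document}
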